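# One-Group Shrinkage Priors under Collinearity: Worst-Case Prediction Risk and a Critical Likelihood Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Chakrabarti (2017) proved that horseshoe-type priors, with global scale $\tau$ matched to the sparsity, give exactly minimax Bayes estimates of a sparse normal mean. We ask what remains of this in Gaussian linear regression with unit noise variance and an arbitrary design with column norms at most one. At most $q$ of the $p$ coefficients are non-zero, $\ell=\log(p/q)\to\infty$, and the bound on the coefficients lies between $\ell$ and $e^{o(\ell)}$. The priors have tail index $a\in[1/2,1)$.

At the normal means calibration $\tau^{2a}=q/p$, the Bayes estimate is not even rate optimal. Its worst-case prediction risk is of exact order $q\ell\sqrt{\ell/\log\ell}$. The rate can be lost with one signal and pairwise correlations tending to zero. For $q\to\infty$ and $\tau^{2a}=(q/p)^c$ with $1<c\le3/2$, the worst-case risk is asymptotically $\frac c2\{1+(c-1)^{-1/2}\}$ times the normal means minimax risk $2q\ell$. The smallest factor over all $c\ge1$ is $1.805\ldots$.

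When the likelihood is raised to a power $\alpha\le\alpha_*=1/2+1/\sqrt6$, the factor is exactly $c/\alpha$, and the orthogonal design is least favorable. The smallest factor over $\alpha\le1$ and $c\ge1$ is $6-2\sqrt6=1.101\ldots$. For $\alpha<\alpha_*$ we also prove finite-sample oracle inequalities with leading constant one, including an adaptive one for a hierarchical Cauchy prior. The classical theory of exponential weights requires $\alpha\le1/2$, and for fixed $\tau$ the new threshold $\alpha_*$ cannot be raised.

**Keywords:** horseshoe prior, asymptotic minimaxity, collinearity, fractional posterior, exponential weights, oracle inequality.

## 1 Introduction

Consider the model
$$Y=f+Z,\qquad Z\sim N_n(0,I_n),\tag{1}$$
where $f$ equals, or is approximated by, $X\beta$ for a known $n\times p$ matrix $X$ and a vector $\beta$ with at most $q$ non-zero entries. One-group priors describe such sparsity by
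$$\beta_j\mid\lambda_j,\tau\sim N(0,\lambda_j^2\tau^2),\qquad \lambda_j^2\sim\pi_1,\quad\text{independently},\tag{2}$$
with a heavy-tailed $\pi_1$ and a small $\tau$. The best known is the horseshoe (Carvalho et al. 2010).

Their theory is most complete for normal means, $X=I_p$. There the minimax risk is asymptotically $2q\log(p/q)$ (Donoho et al. 1992). Van der Pas et al. (2014) showed that the horseshoe attains this rate. Ghosh and Chakrabarti (2017) showed that every horseshoe-type prior attains the exact constant when $\tau=q/p$ or $\tau=(q/p)\sqrt{\log(p/q)}$. Later work in the same model treats unknown sparsity (van der Pas et al. 2017; Paul and Chakrabarti 2022), sharp posterior contraction (Song 2020) and higher order risk (Han 2026).

These results serve as guidance for regression, where predictors are correlated. It is natural to expect the guidance to be safe for prediction, because the rate $q\log(ep/q)$ is attainable for every design (Rigollet and Tsybakov 2011). Does the Bayes estimate keep its exact constant under collinearity? If it does not, how much is lost, and what is the best repair?

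We first show that the calibration which is exactly optimal for normal means loses an unbounded factor, and we find the order of that factor. The lower bound also holds for a large class of hyperpriors on $\tau$. A polynomially smaller $\tau$ restores the rate. We compute the resulting worst-case constant exactly, on a range that contains the best choice.

We then raise the likelihood to a power $\alpha<1$. Up to the critical value $\alpha_*=0.908\ldots$, no design is asymptotically worse than the orthogonal one. At $\alpha_*$ the worst case over all designs is about ten percent above the normal means minimax risk. Above $\alpha_*$ the worst case is strictly larger.

The upper bounds rest on a property of Cauchy tails: the average of two independent Cauchy vectors with a common law has that same law. The other priors we consider have an approximate version of this property. The posterior minimizes a free energy, so it must do at least as well as the average of two noisy copies of itself. We show that the inequality obtained in this way is sharp.

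Section 2 introduces the priors and the risk. Section 3 treats the ordinary posterior and Section 4 the fractional posterior. Section 5 is a discussion, and Section 6 contains all proofs.

## 2 The Class of Priors and the Worst-Case Risk

We use the class of Ghosh and Chakrabarti (2017), with the following range of tail indices.

**Assumption 1.** $\pi_1(t)\propto t^{-a-1}L(t)$, where $a\in[1/2,1)$, and $L$ is positive, bounded and has a positive limit at infinity.

The horseshoe-type priors are those with $a=1/2$. They include the horseshoe, Strawderman–Berger and Cauchy priors.

Put $w=\tau^{2a}$. For $\tau\le1$, the law $G$ of $\beta_j$ is symmetric, and its density $g$ satisfies
$$g(x)\le\frac{Cw}{|x|^{1+2a}}\ \ (x\ne0),\qquad g(x)\ge\frac{w}{C|x|^{1+2a}}\ \ (|x|\ge1),\qquad G([-1,1])\ge\frac1C.\tag{3}$$
The first two bounds follow by substituting $\lambda^2=ux^2/\tau^2$ in the mixture integral. The third follows by comparison with $\tau=1$.

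Let $\pi$ be the prior on $\beta$. For $0<\alpha\le1$ define
$$\Pi_\alpha(d\beta\mid Y)\propto e^{-\alpha\|Y-X\beta\|^2/2}\pi(d\beta),\qquad \hat f_\alpha=\int X\beta\,\Pi_\alpha(d\beta\mid Y).$$
Thus $\hat f_1$ is the Bayes estimate of $f$. **Throughout, the columns of $X$ have Euclidean norm at most one.**

In asymptotic statements $1\le q\le p$ and $\ell=\log(p/q)\to\infty$. Fix a sequence $A\ge\ell$ with $\log A=o(\ell)$, and set
$$\mathcal R_\alpha=\sup_{n,\,X}\ \sup_{|\beta_0|_0\le q,\ \|\beta_0\|_\infty\le A}\mathbb E\|\hat f_\alpha-X\beta_0\|^2.\tag{4}$$
Here $|\cdot|_0$ counts non-zero entries, and the expectation is under $f=X\beta_0$. Some bound on $\beta_0$ is needed, since columns may be arbitrarily short.

We call a non-random $\tau\le1$ *calibrated at level* $c\ge1$ if
$$\log(1/w)=(c+o(1))\ell\qquad\text{and}\qquad pw=o(q\ell).\tag{5}$$
The second condition is automatic when $c>1$. Both exactly minimax choices of Ghosh and Chakrabarti have $c=1$.

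We write $\lesssim$ and $\asymp$ for bounds up to constants, and $\sim$ for asymptotic equivalence. The constant $C$ depends only on $\pi_1$ unless indicated otherwise.

**Remark 1.** For fixed $\tau$ the proofs use only independence, symmetry and (3), and they allow an atom at zero. All results for fixed $\tau$ therefore hold also for the two-groups prior $(1-w)\delta_0+w\,\mathrm{Cauchy}(0,1)$. The one-group and two-groups answers share both the constants and the failure described below.

## 3 Worst-Case Risk of the Bayes Estimate

Our first result concerns the scales recommended for normal means. The correlation of two columns means the cosine of the angle between them.

**Theorem 1.** *Let Assumption 1 hold, and let $I=[\,q/p,\ (q/p)\sqrt\ell\,]$.*

*(i) Let $\tau$ be fixed, or have a hyperprior not depending on $X$, with $\Pr(\tau^{2a}\in I)\ge e^{-o(q\ell)}$. Let $\rho\le1/2$ satisfy $\rho\ell/\log\ell\to\infty$. There are a design whose columns have a common norm $1-o(1)$ and pairwise correlations in $[0,\rho]$, and a vector with $|\beta_0|_0=q$ and $\|\beta_0\|_\infty\le\ell$, such that*
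$$\mathbb E\|\hat f_1-X\beta_0\|^2\gtrsim q\ell\sqrt{\frac{\rho\ell}{\log\ell}}.$$

*(ii) If $\tau$ is fixed and $\tau^{2a}\in I$, then*
$$\mathcal R_1\asymp q\ell\sqrt{\ell/\log\ell}.$$

The sparsity $q$ need not grow. For example, take $q=1$, $\tau=1/p$ and $\rho=(\log p)^{-1/2}$. Every submatrix with a bounded number of columns is then asymptotically orthonormal, and yet the horseshoe estimate misses the rate $\log p$.

For $a=1/2$, part (i) covers the standard half-Cauchy hyperprior when $q\to\infty$. It covers the half-Cauchy hyperprior with scale $1/p$ for every $q$.

The next theorem gives the price of restoring the rate by shrinking more. Define
$$F(c)=\frac c2\Big(1+\frac1{\sqrt{c-1}}\Big)\quad(c>1),\qquad F(1)=\infty.$$

**Theorem 2.** *Let Assumption 1 hold, let $q\to\infty$, and let $\tau$ be calibrated at level $c\ge1$. Then $\liminf\mathcal R_1/(2q\ell)\ge F(c)$. If $1<c\le3/2$, then*
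$$\mathcal R_1\sim F(c)\cdot2q\ell.$$
*If $c>3/2$, all limit points of $\mathcal R_1/(2q\ell)$ lie between $\max\{c,F(c)\}$ and $c(1+\sqrt2)/2$.*

**Corollary 1.** *In the setting of Theorem 2, the smallest worst-case constant over $c\ge1$ is $1.805\ldots$. It is attained at $c=1+\sigma^2=1.432\ldots$, where $2\sigma^3+\sigma^2=1$.*

Indeed, $F(1+\sigma^2)=(\sigma^{-1}+1+\sigma+\sigma^2)/2$ is convex in $\sigma$, and its minimizer lies in the range where Theorem 2 is exact.

Here is an informal description of the bad designs. A true predictor can be imitated by taking one substitute from each of several large groups. Each imitation has very little prior mass, but when $c$ is near one the number of imitations almost compensates for this. The posterior then concentrates on the substitutes that best match the noise, so their errors do not average out.

### 3.1 A Comparison with Earlier Work on Regression

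Song and Liang (2023) obtain contraction rates for heavy-tailed continuous priors under eigenvalue conditions on $X$. Castillo et al. (2015) and Gao et al. (2020) obtain prediction bounds for arbitrary designs, using model selection priors that penalize dimension heavily. These results do not identify worst-case constants. Theorem 1 shows that, within our class, shrinking more than the normal means theory suggests is necessary. Theorem 2 says how much is best.

There is an analogy with penalized least squares, where the risk bounds of Birgé and Massart (2007) deteriorate as the penalty approaches its minimal value. Theorem 2 gives the exact deterioration for a posterior mean.

## 4 Fractional Posteriors and the Critical Likelihood Power

The estimate $\hat f_\alpha$ is the exponentially weighted aggregate at temperature $2/\alpha$. Building on Leung and Barron (2006), Dalalyan and Tsybakov (2008) proved oracle inequalities for it with leading constant one when $\alpha\le1/2$, and applied them to heavy-tailed priors. The logarithmic prior cost in these bounds is therefore multiplied by at least four. General results on fractional posteriors (Zhang 2006; Bhattacharya et al. 2019) allow every $\alpha<1$, but with constants that diverge as $\alpha\to1$.

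For the present priors the range $\alpha\le1/2$ can be enlarged considerably. Put
$$\alpha_*=\frac12+\frac1{\sqrt6}=0.908\ldots,\qquad \Omega(b)=\sum_{j:\,b_j\ne0}\log(2+|b_j|).$$

**Theorem 3.** *The following hold for all $n$, $p$, $X$, $f\in\mathbb R^n$ and $b\in\mathbb R^p$.*

*(i) Under Assumption 1, with fixed $\tau\le1$ and $0<\alpha<\alpha_*$,*
$$\mathbb E\|\hat f_\alpha-f\|^2\le\|Xb-f\|^2+\frac2\alpha|b|_0\log\frac1w+C_\alpha\{\Omega(b)+pw\}.$$

*(ii) Let the $\beta_j$ be independent Cauchy variables with scale $\tau$, and let $p\tau$ be standard half-Cauchy. For $0<\alpha\le\alpha_*$,*
$$\mathbb E\|\hat f_\alpha-f\|^2\le\|Xb-f\|^2+\frac2\alpha|b|_0\log\frac p{|b|_0}+C_\alpha\{\Omega(b)+1\},$$
*where the middle term is zero if $b=0$.*

The prior in (ii) depends on neither the sparsity nor the design. At $\alpha=\alpha_*$ its logarithmic term has coefficient $12-4\sqrt6=2.202\ldots$, while the normal means lower bound is $2$. At $\alpha=1$ the same prior misses the rate, by Theorem 1.

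The next result shows that $\alpha_*$ is a true threshold.

**Theorem 4.** *Let Assumption 1 hold, let $q\to\infty$, and let $\tau$ be calibrated at level $c\ge1$.*

*(i) If $0<\alpha\le\alpha_*$, then $\mathcal R_\alpha\sim(c/\alpha)\,2q\ell$, and this value is asymptotically attained at $X=I_p$.*

*(ii) If $\alpha_*<\alpha\le1$, then $\liminf\mathcal R_\alpha/(2q\ell)>1/\alpha_*$.*

*Consequently the inequality of Theorem 3(i) fails for every $\alpha\in(\alpha_*,1]$. The smallest worst-case constant over $(\alpha,c)\in(0,1]\times[1,\infty)$ is*
$$1/\alpha_*=6-2\sqrt6,$$
*and it is attained only at $(\alpha_*,1)$.*

## 5 Discussion

The exact minimaxity of horseshoe-type Bayes estimates is not stable under weak correlation. Of the two repairs studied here, tempering is the better one. The best reduction of $\tau$ leaves a worst-case factor of $1.805$. Keeping the normal means scale and using likelihood power $\alpha_*$ leaves a factor of $1.101$. No fixed pair $(\alpha,c)$ with $\alpha\le1\le c$ gives the factor one. These are worst-case statements, and a particular design may be much more favorable.

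We have not determined the exact constant for $\alpha_*<\alpha<1$, or for $\alpha=1$ with $c>3/2$. The adaptive upper bound is proved only for the Cauchy member of the class. Unknown noise variance and multiple testing under these designs are not treated.

## 6 Proofs

Put $h=X\beta-f$ and, for $t>0$,
$$\Lambda(s,t)=\int e^{s\langle h,Z\rangle-t\|h\|^2/2}\,\pi(d\beta),\qquad\Phi(s,t)=\mathbb E\log\Lambda(s,t).$$
The function $\Phi$ is convex. We repeatedly use the Donsker–Varadhan inequality
$$\int\varphi\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^\varphi d\pi,\tag{6}$$
valid for any two probability measures, with equality when $d\nu\propto e^\varphi d\pi$. In particular, $\Pi_\alpha(\cdot\mid Y)$ minimizes
$$\nu\mapsto\alpha\int\big(\|h\|^2-2\langle h,Z\rangle\big)\,d\nu+2\,\mathrm{KL}(\nu\|\pi).\tag{7}$$

Let $\beta$ be a draw from $\Pi_\alpha(\cdot\mid Y)$. Let $(W_u)_{0\le u\le1}$ be a standard Brownian motion in $\mathbb R^n$ with $W_1=Z$, conditionally independent of $\beta$ given $Z$. With $I(\cdot\,;\cdot)$ denoting mutual information, define
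$$D=\mathbb E\|h\|^2,\qquad U=\mathbb E\langle h,Z\rangle,\qquad R=\mathbb E\|\hat f_\alpha-f\|^2,\qquad B=-2\log\Lambda(0,\alpha),$$
$$v(u)=\mathbb E\|h-\mathbb E(h\mid W_u)\|^2,\qquad y(u)=2I(\beta;W_u),$$
$$K=2\,\mathbb E\,\mathrm{KL}(\Pi_\alpha\|\pi),\qquad J=2\,\mathrm{KL}(\mathrm{law}(\beta)\|\pi).$$

Comparison in (7) with a fixed compactly supported $\nu$ shows that $\int\|h\|^2d\Pi_\alpha$ and $\mathrm{KL}(\Pi_\alpha\|\pi)$ are $O(1+\|Z\|^2)$. Hence all these quantities are finite.

The Jacobian of $\mathbb E(h\mid Z)$ is $\alpha\,\mathrm{Cov}(h\mid Z)$, so Gaussian integration by parts gives $U=\alpha v(1)\ge0$. We obtain
$$R=D-U/\alpha,\qquad K=y(1)+J,\qquad \alpha(D-2U)+K\le B,\tag{8}$$
where the last inequality compares the posterior in (7) with the best non-random $\nu$.

The Hermite expansion of $\mathbb E(h\mid Z)$ gives $D-v(u)=\sum_{k\ge0}a_ku^k$ with $a_k\ge0$. Thus $v$ is continuous, non-increasing, concave and at most $D$. Finally, since $a<1$, (3) implies
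$$\int\min(x^2/\delta^2,1)\,G(dx)\le Cw\delta^{-2a}\qquad(\delta>0).\tag{9}$$

We prove six lemmas and then the theorems.

**Lemma 1.** *Let $\tau\le1$ be fixed and $0<t\le2$. For every $b\in\mathbb R^p$, possibly depending on $Z$,*
$$-2\log\Lambda(s,t)\le t\|Xb-f\|^2-2s\langle Xb-f,Z\rangle+\sum_{b_j\ne0}\Big\{2\log\frac1w+6\log(4+|b_j|)+C\Big\}+Cpw.$$
*In particular, under (5), $B\le(2c+o(1))q\ell$ uniformly over the models in (4).*

*Proof.* Let $\kappa_x$ be uniform on $[x-1,x+1]$ if $|x|\ge2$, and uniform on $\{z:3\le|z-x|\le4\}$ otherwise. It has mean $x$ and density $1/2$. Its support lies within distance $4$ of $x$ and outside $(-1,1)$.

Let $\nu$ be the product measure with factor $\kappa_{b_j}$ where $b_j\ne0$, and factor $G(\cdot\mid[-1,1])$ elsewhere. Its mean is $b$. By (9) and the bound on the columns,
$$\int\|h\|^2d\nu\le\|Xb-f\|^2+16|b|_0+Cpw.$$
By (3), a factor of the first kind has divergence at most $\log(1/w)+3\log(4+|b_j|)+C$ from $G$. A factor of the second kind has divergence at most $Cw$. Now apply (6). ∎

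The next lemma is a conditional form of the information bound on selection bias of Russo and Zou (2016).

**Lemma 2.** *For $0\le u_1<u_2\le1$ and $\theta\in\mathbb R$,*
$$y(u_2)-y(u_1)\ge\int_{u_1}^{u_2}\{2\theta U-\theta^2v(u)\}\,du.$$
*Consequently $U^2\le D\,y(1)$ and $J\le B$.*

*Proof.* Put $\Delta=W_{u_2}-W_{u_1}$. By the Markov property and the chain rule,
$$y(u_2)-y(u_1)=2I(\beta,W_{u_1};\Delta).$$
Apply (6) to $\varphi=\theta\langle h',\Delta\rangle-\theta^2(u_2-u_1)\|h'\|^2/2$, where $h'=h-\mathbb E(h\mid W_{u_1})$. As reference measure take the one under which $\Delta$ is independent of $(\beta,W_{u_1})$. Under that measure $e^\varphi$ has mean one.

Since $\mathbb E(\Delta\mid Z,\beta)=(u_2-u_1)Z$, we have $\mathbb E\langle h',\Delta\rangle=(u_2-u_1)U$. Therefore
$$y(u_2)-y(u_1)\ge(u_2-u_1)\{2\theta U-\theta^2v(u_1)\}.$$
Summing over finer and finer partitions proves the first claim.

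In particular $y(1)\ge2\theta U-\theta^2D$. Optimizing in $\theta$ gives $U^2\le Dy(1)$. Taking $\theta=\alpha$ and using (8) gives $J\le B$. ∎

The following inequality is the main tool. Averaging two candidates to exploit the curvature of squared loss is familiar from Audibert's (2007) star algorithm. Here the average is used only as a competitor to the posterior.

**Lemma 3.** *For $0<u<1$,*
$$\frac\alpha2v(u)-2\alpha(1-\sqrt u)\,U+2\{y(1)-y(u)\}\le K+\mathcal E.\tag{10}$$
*For the prior of Theorem 3(ii) one may take $\mathcal E=2\log2$. Under Assumption 1 with fixed $\tau\le1$, one may take $\mathcal E=\varepsilon J+C_\varepsilon pw$ for any $\varepsilon>0$.*

*Proof.* Let $P_z$ be the conditional law of $\beta$ given $W_u/\sqrt u=z$. Given $Z$, draw $\beta^1,\beta^2$ independently from $P_Z$. Each pair $(\beta^i,Z)$ has the law of $(\beta,W_u/\sqrt u)$. With $\bar\beta=(\beta^1+\beta^2)/2$, it follows that
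$$\mathbb E\|X\bar\beta-f\|^2=D-\tfrac12v(u),\qquad\mathbb E\langle X\bar\beta-f,Z\rangle=\sqrt u\,U,$$
$$2\,\mathbb E\,\mathrm{KL}(P_Z^{\otimes2}\|\pi^{\otimes2})=2\{y(u)+J\}=2K-2\{y(1)-y(u)\}.$$
We construct a competitor in (7) whose expected value is at most
$$\alpha\{D-\tfrac12v(u)-2\sqrt u\,U\}+2K-2\{y(1)-y(u)\}+\mathcal E.\tag{11}$$
The posterior has expected value $\alpha(D-2U)+K$, so this proves (10).

*The hierarchical Cauchy prior.* Under $\pi^{\otimes2}$, given the two global scales, $\bar\beta$ has independent Cauchy coordinates with scale $(\tau^1+\tau^2)/2$. A half-Cauchy law is at most twice the corresponding Cauchy law, which is preserved by averaging. So the law of $(\tau^1+\tau^2)/2$ is at most twice the half-Cauchy law, and the law of $\bar\beta$ is at most $2\pi$. By data processing, the conditional law of $\bar\beta$ given $Z$ satisfies (11) with $\mathcal E=2\log2$.

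*Fixed $\tau$.* Define $\beta^*$ independently in each coordinate, given $\beta^1$ and $\beta^2$:

- If $|\beta_j^1|\le1$ and $|\beta_j^2|\le1$, choose one of these two values by a fair coin.
- Otherwise draw $\beta_j^*$ from $\kappa_{\bar\beta_j}$.

The conditional mean of $\beta^*$ is $\bar\beta$. The sum of the conditional variances has expectation at most $32N$, where $N=\mathbb E\sum_j\min(\beta_j^2,1)$. So replacing $\bar\beta$ by $\beta^*$ adds at most $32N$ to the squared error and leaves the inner product term unchanged.

Let $G^*$ be the law of $\beta_j^*$ when the inputs have law $G^{\otimes2}$. On $(-1,1)$ we have $G^*\le G$. At $|x|\ge1$, the density of $G^*$ is at most
$$\tfrac12G^{\otimes2}\{\max(|\beta_j^1|,|\beta_j^2|)>1,\ |\bar\beta_j-x|\le4\}\le Cw|x|^{-1-2a}.$$
For $|x|\le8$ this is immediate from (3). For $|x|>8$, one input has modulus at least $|x|/2$ and, given the other, lies in an interval of length $16$, so (3) applies again. Hence $G^*\le CG$ outside $(-1,1)$.

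Apply data processing with reference measure $(G^*)^{\otimes p}$, and then change the reference to $\pi$. The change costs at most $C\,\mathbb E\#\{j:|\beta_j^*|\ge1\}\le CN$. Thus (11) holds with $\mathcal E=CN$.

Finally, (6) and (9) give $\theta N\le J/2+Ce^\theta pw$ for every $\theta>0$. Take $\theta$ large. ∎

**Lemma 4.** *Let $\alpha=1$, let $\tau\le1$ be fixed, and let $0<\eta\le1/3$ and $0<\delta\le1$. Then*
$$\eta\,y(1)\le(1-\eta)J+2\eta\delta K+Cpw^{1-\eta}\delta^{-2}.$$

*Proof.* Round each coordinate of $\beta$ to the nearest multiple of $\delta$. Call the result $Q$, and put $r=\beta-Q$. Let $\pi_\delta$ be the prior law of $Q$. Let $J_Q=\mathrm{KL}(\mathrm{law}(Q)\|\pi_\delta)$, so that $J_Q\le J/2$.

By (3), a coordinate of $Q$ equals $k\delta\ne0$ with prior probability at most $Cw\delta^{-2}k^{-2}$. Since $2(1-\eta)\ge4/3$,
$$\log\sum_z\pi_\delta(z)^{1-\eta}\le Cpw^{1-\eta}\delta^{-2}.$$
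Apply (6) to $-\eta\log\pi_\delta(Q)$. Its expectation is $\eta\{H(Q)+J_Q\}$, where $H$ denotes entropy. This gives
$$2\eta H(Q)\le(1-\eta)J+Cpw^{1-\eta}\delta^{-2}.\tag{12}$$

Next, $I(\beta;Z)\le H(Q)+I(\beta;Z\mid Q)$. Given $Q$, let $\tilde Z$ be a copy of $Z$ independent of $(\beta,Z)$. The laws of $\beta$ given $(Q,Z=z)$ form an exponential family in $z$ with bounded statistic $Xr$. Write $m(z)=\mathbb E(Xr\mid Q,Z=z)$. The symmetrized divergence between the members at $z$ and $\tilde z$ is $\langle m(z)-m(\tilde z),z-\tilde z\rangle$. By convexity of divergence and exchangeability of $Z$ and $\tilde Z$,
$$I(\beta;Z\mid Q)\le\tfrac12\mathbb E\langle m(Z)-m(\tilde Z),Z-\tilde Z\rangle=\mathbb E\langle Xr,Z\rangle+\mathbb E\langle Xr,-\tilde Z\rangle.$$

Each $Z'\in\{Z,-\tilde Z\}$ is standard normal and satisfies $I(\beta;Z')\le I(\beta;Z)$. Apply (6) conditionally on $Z'$, and then Jensen's inequality in each coordinate. This gives
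$$\delta^{-1}\mathbb E\langle Xr,Z'\rangle\le\frac K2+p\log\int e^{r_1^2/(2\delta^2)}dG\le\frac K2+Cpw\delta^{-2},$$
where we used $|r_1|\le\min(|\beta_1|,\delta)$ and (9). Hence $y(1)\le2H(Q)+2\delta K+Cpw\delta^{-1}$. Combine this with (12). ∎

For the lower bounds we use the mismatched estimation identity of Verdú (2010), in the following form.

**Lemma 5.** *Let $\alpha=1$ and $0<\gamma_0<1$. For some $\gamma\in[\gamma_0,1]$, the Bayes estimate with design $\sqrt\gamma X$ has risk, at the mean $\sqrt\gamma f$, at least*
$$\frac{2\{\Phi(\sqrt{\gamma_0},\gamma_0)-\Phi(1,1)\}}{\log(1/\gamma_0)}.$$

*Proof.* Call this risk $R(\gamma)$. Differentiation and (8), applied to the rescaled model, give $-2\gamma\frac d{d\gamma}\Phi(\sqrt\gamma,\gamma)=R(\gamma)$. Integrate against $d\gamma/\gamma$. ∎

Call a coefficient *large* if its modulus exceeds one, and *small* otherwise. Among $M$ independent draws from $G$, let $S$ be the sum of the small ones. If $Mw\le z<1$, then for $k=2,3$,
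$$\Pr(\text{at least }k\text{ draws are large, or }|S|>k)\le Cz^k.\tag{13}$$
The first event is handled by a union bound. For the second, symmetry and (9) give $\mathbb Ee^{\theta S}\le\exp(CMwe^\theta)$, and we take $\theta=\log(1/z)$.

We also use two standard facts about the maximum $Z^*$ of $M$ independent standard normal variables. With $\zeta=\sqrt{2\log M}$,
$$\mathbb EZ^*=\zeta-\frac{\log\log M+O(1)}{2\zeta},\qquad\mathbb E(Z^*-\zeta)_+\le1.\tag{14}$$

The next construction places copies of Derrida's (1981) random energy model, in its frozen phase, inside the posterior.

**Lemma 6.** *Let $q\to\infty$ and let $\tau$ be calibrated at level $c\ge1$. Suppose that $c_1>c$, $x>1/\alpha$ and*
$$\psi:=\alpha x^2-2\alpha x+c_1<\min\Big\{\tfrac12\alpha(1-\alpha)x^2+2(c_1-1),\ 3(c_1-1)\Big\}.\tag{15}$$
*Then $\liminf\mathcal R_\alpha/(2q\ell)\ge c\,(x^2-x/\alpha)/\psi$.*

*Proof.* Note that $\psi=\alpha(x-1)^2+c_1-\alpha>0$. Fix positive integers $j,k$ with $j\psi<kc_1$. Constants in this proof may depend on these fixed parameters. Put
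$$M=\lfloor w^{-1/c_1}\rfloor,\qquad\zeta^2=2\log M\sim2c\ell/c_1,\qquad d=x\zeta,\qquad\varepsilon=\ell^{-1/4}.$$

*The design.* Let $\xi_1,\dots,\xi_{k+j}$ be the unit vertices of a regular simplex centered at zero. Then $\sum\xi_i=0$, and
$$\Big\|\sum_i z_i\xi_i\Big\|^2\ge\tfrac12(z_l-z_{l'})^2\quad\text{for all }l,l'.\tag{16}$$
Let $e_{im}$, for $i\le j$ and $m\le M$, be orthonormal vectors orthogonal to the simplex. A block consists of the columns $\xi_1,\dots,\xi_k$ and of $j$ groups of $M$ columns,
$$-\sqrt{1-\varepsilon^2}\,\xi_{k+i}+\varepsilon e_{im}.$$
The true coefficients are $\mu=\sqrt{1-\varepsilon^2}\,d/\varepsilon\le A$ on the first $k$ columns, and zero elsewhere.

Let $T_i=\sum_m\beta_{im}$. The component of $h$ in the span of the simplex is
$$h_0=\sum_{l\le k}\beta_l\xi_l+\sum_{i\le j}\big(\mu-\sqrt{1-\varepsilon^2}\,T_i\big)\xi_{k+i}.$$
The remaining component is $\varepsilon\sum\beta_{im}e_{im}$. Write $Z_0$ and $Z_{im}$ for the corresponding components of $Z$, and put $Z_i^*=\max_mZ_{im}$.

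*The free energy of one block.* Put $\psi(s,t)=tx^2-2sx+c_1$. For $(s,t)$ close enough to $(\alpha,\alpha)$ we have $sx>1$ and
$$\psi(s,t)<\min\Big\{\tfrac12(t-s^2)x^2+2(c_1-1),\ 3(c_1-1),\ kc_1/j\Big\}.\tag{17}$$
We claim that, at such points with $t\ge s^2$,
$$-2\Phi(s,t)=j\zeta^2\psi(s,t)+o(\ell).\tag{18}$$

For the inequality "$\le$", use Lemma 1 with the vector that has coefficient $d/\varepsilon$ at the maximizer of $Z_{im}$ in each group, and zeros elsewhere. For this vector $h_0=0$. Taking expectations and using (14) gives the bound.

For the reverse inequality, put $\Xi=\|Z_0\|^2+C\zeta\sum_i(Z_i^*-\zeta)_+$ with $C$ large. Then $\mathbb E\Xi=o(\ell)$ by (14). By Jensen's inequality it suffices to prove
$$\mathbb E\{e^{-\Xi}\Lambda(s,t)\}\le\exp\{-j\zeta^2\psi(s,t)/2+o(\ell)\}.\tag{19}$$
Since $t\ge s^2$, each orthogonal component of the integrand of $\Lambda$ has expectation at most one. We divide the integral into three regions.

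In the first region $\beta_1,\dots,\beta_k$ are all large. It contributes at most $(Cw)^k$, which is small enough by (17).

In the second region $\|h_0\|>\ell^{5/8}$. Its contribution is negligible, because
$$s\langle h_0,Z_0\rangle-t\|h_0\|^2/2\le\|Z_0\|^2-t\|h_0\|^2/4.$$

In the remaining region some $\beta_l$ is small and $\|h_0\|\le\ell^{5/8}$. Then (16) gives $|\varepsilon T_i-d|\le C\ell^{3/8}=o(\zeta)$ for every $i$. Keep only these constraints, and bound the factor involving $h_0$ by $e^{\|Z_0\|^2}$. The expectation now factorizes over the groups. The constraint on $T_i$ leaves three cases in each group.

1. At least three coefficients are large, or the small ones have a sum of modulus above $3$. By (13), this contributes at most $C(Mw)^3$.

2. Case 1 fails and exactly two coefficients are large. Then $\varepsilon^2\sum_m\beta_{im}^2\ge d^2/2-o(\ell)$. This contributes at most $(Mw)^2\exp\{-(t-s^2)d^2/4+o(\ell)\}$.

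3. Case 1 fails and only $\beta_{im}$ is large. Then $d'=\varepsilon\beta_{im}=d+o(\zeta)$ and $sd'>\zeta$. Therefore
$$sd'Z_{im}\le\zeta Z_{im}+(sd'-\zeta)\zeta+C\zeta(Z_i^*-\zeta)_+.$$
The last term is cancelled by $\Xi$. We have $\mathbb Ee^{\zeta Z_{im}}=e^{\zeta^2/2}=M$, and this case has prior probability at most $CMw$. So it contributes at most $w\exp\{sd\zeta-td^2/2+o(\ell)\}$.

The bound in case 3 equals $\exp\{-\zeta^2\psi(s,t)/2+o(\ell)\}$. By (17) it dominates the other two. This proves (19), and hence (18).

*The risk.* Suppose first that $\alpha<1$. Then (18) holds on a full neighborhood of $(\alpha,\alpha)$. If differentiable convex functions converge pointwise on an open convex set to a differentiable function, their gradients converge (Rockafellar 1970, Theorem 25.7). At $(\alpha,\alpha)$ we have $\partial_s\Phi=U$ and $\partial_t\Phi=-D/2$. Hence $U\sim j\zeta^2x$ and $D\sim j\zeta^2x^2$, and the block has risk asymptotic to $j\zeta^2(x^2-x/\alpha)$.

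If $\alpha=1$, use (18) in Lemma 5 with a fixed $\gamma_0$, and afterwards let $\gamma_0\uparrow1$. The derivative of $\psi(\sqrt\gamma,\gamma)$ at $\gamma=1$ is $x^2-x$. So rescaled blocks give the same asymptotic lower bound.

Finally, take $\lfloor q/k\rfloor$ mutually orthogonal copies of the block and complete the design with zero columns. This is possible because $M=o(p/q)$. The posterior factorizes and the risks add, so
$$\liminf\frac{\mathcal R_\alpha}{2q\ell}\ge\frac{jc}{kc_1}(x^2-x/\alpha).$$
Let $j/k\uparrow c_1/\psi$. ∎

**Proof of Theorem 1.** *(i)* Put
$$j=\Big\lfloor\frac\ell{40\log\ell}\Big\rfloor,\qquad M=\Big\lfloor\frac p{q\ell^{13}}\Big\rfloor,\qquad\zeta=\sqrt{2\log M},\qquad\mu=\frac{\sqrt\rho\,\zeta+6\sqrt{\log\ell}}{\sqrt{1-\rho}}.$$

*The design.* Take orthonormal vectors $e_i$ and $e_{im}$, for $i\le j$ and $m\le M$. A block has one hub column $j^{-1/2}\sum_ie_i$ and $j$ groups of $M$ columns,
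$$\sqrt\rho\,e_i+\sqrt{1-\rho}\,e_{im}.$$
Use $q$ mutually orthogonal blocks. Complete the design with unit columns orthogonal to all other columns. There are at least $p/2$ of these extra columns.

Give each hub the coefficient $\mu\sqrt j=o(\ell)$, and set all other coefficients to zero. In each block the mean is then $\mu\sum_ie_i$. The non-zero correlations are $\rho$ and $\sqrt{\rho/j}$. The latter is eventually at most $\rho$, since $\rho j\to\infty$.

*The free energy at a smaller scale.* Let $\zeta_0=\mathbb EZ^*$ as in (14), and put
$$d=\mu\sqrt{(1-\rho)/\rho}=\zeta+6\sqrt{(\log\ell)/\rho},\qquad\sqrt{\gamma_0}=\zeta_0/d.$$
Then
$$0<\log(1/\gamma_0)\lesssim\sqrt{(\log\ell)/(\rho\ell)}\to0.\tag{20}$$

Restrict the hyperprior to $w\in I$, at a cost of $o(q\ell)$ in $-2\Phi$. Apply Lemma 1 with the coefficient $\mu/\sqrt\rho=O(\sqrt\ell)$ at the maximizer of $\langle Z,e_{im}\rangle$ in each group, and zeros elsewhere. The residual in each group is $d$ times the selected $e_{im}$. By (14), $\zeta_0^2=2\ell-27\log\ell+O(1)$. Therefore
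$$-2\Phi(\sqrt{\gamma_0},\gamma_0)\le qj\{-\zeta_0^2+2\ell+3\log\ell+O(1)\}+o(q\ell)=(30+o(1))\,qj\log\ell.\tag{21}$$

*The free energy at scale one.* We have $-\Phi(1,1)=\mathrm{KL}(P\|P')$, where $P$ is the true law of $Y$ and $P'$ is its prior predictive law. Call a group *typical* if
$$\langle Y,e_i\rangle\ge\mu-\sqrt{\log\ell}\qquad\text{and}\qquad\max_m\langle Y,e_{im}\rangle\le\zeta.$$
Let $\mathcal G$ be the event that both of the following hold:

- At least $0.9qj$ groups are typical.
- At most $q$ extra columns have an inner product with $Y$ of modulus above $\sqrt{2\ell}$.

Gaussian tail bounds and Markov's inequality give $P(\mathcal G)\to1$. We bound $P'(\mathcal G)$ conditionally on $\tau$. Put $w_1=(q/p)\ell^3$.

Suppose $w>w_1$. By (3) and monotonicity in the scale, each extra column exceeds the threshold with probability at least $w_1/(C\ell)$, independently of the others. The binomial lower tail bound gives $P'(\mathcal G\mid\tau)\le e^{-q\ell^2/C}$.

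Now suppose $w\le w_1$, so that $Mw\le\ell^{-10}$. Condition on a small hub coefficient. We claim that each group in its block is typical with probability at most $C\ell^{-20}$.

By (13) we may assume that at most one coefficient in the group is large, and that the small ones have a sum of modulus at most $2$. If none is large, then $\langle Y,e_i\rangle$ has mean at most $3$. Since $\mu/\sqrt{\log\ell}\to\infty$, this case contributes $o(\ell^{-20})$.

If only the $m$th coefficient is large, consider
$$\sqrt{1-\rho}\,\langle Y,e_i\rangle-\sqrt\rho\,\langle Y,e_{im}\rangle.$$
The large coefficient cancels. Given $\beta$, this variable is therefore normal with variance one and mean at most $3$. For a typical group it is at least $5\sqrt{\log\ell}$. This case contributes at most $C\ell^{-10}\exp\{-(5\sqrt{\log\ell}-3)^2/2\}=o(\ell^{-20})$, and the claim follows.

Let $T$ be the number of typical groups in one block. The groups are independent given $\tau$ and the hub coefficient, so
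$$\mathbb E_{P'}(\ell^{20T}\mid\tau)\le(1+C)^j+Cw_1e^{\ell/2}\le(2+C)^j.$$
The blocks are independent given $\tau$. Markov's inequality and the bound for $w>w_1$ now give
$$P'(\mathcal G)\le\exp\{-(18-o(1))qj\log\ell\}.$$
Since $\mathrm{KL}(P\|P')\ge P(\mathcal G)\log\{1/P'(\mathcal G)\}-\log2$, we obtain
$$-2\Phi(1,1)\ge(36-o(1))\,qj\log\ell.\tag{22}$$
As $j\log\ell\sim\ell/40$, Lemma 5 and (20)–(22) prove (i).

*(ii)* The lower bound is (i) with $\rho=1/2$. For the upper bound, Lemmas 1 and 2 give $J\le B\lesssim q\ell$. Apply Lemma 4 with $\delta=1/4$ and $\eta=(\log\ell)/(2\ell)$. Then $pw^{1-\eta}\le q\ell$. Using $K=y(1)+J$, we obtain $y(1)\lesssim q\ell^2/\log\ell$.

By (8), $B\ge D-2U+y(1)$ and $R=D-U$. Together with $U^2\le Dy(1)$, these give $R^2\le BD$ and $(\sqrt D-\sqrt{y(1)})^2\le B$. Therefore
$$R\le B+\sqrt{B\,y(1)}\lesssim q\ell\sqrt{\ell/\log\ell}.\qquad∎$$

**Proof of Theorem 2.** *Lower bounds.* For $\alpha=1$, condition (15) holds whenever $1<x<1+\sqrt{c_1-1}$. Let $x$ tend to the upper endpoint, and then let $c_1\downarrow c$. Lemma 6 gives the lower bound $F(c)$.

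We next record the bound from the orthogonal design, for general $\alpha$. Take $X=I_p$, with $q$ coefficients equal to $\mu=(1-\varepsilon)\sqrt{(2/\alpha)\log(1/w)}$. By (3), the posterior mean of a coordinate observed at $z$ has modulus at most $1+C_\alpha we^{\alpha(|z|+1)^2/2}$. This is $1+o(1)$ when $|z-\mu|\le\ell^{1/4}$. So the risk is at least $(1-o(1))q\mu^2$. Letting $\varepsilon\downarrow0$ gives
$$\liminf\mathcal R_\alpha/(2q\ell)\ge c/\alpha.\tag{23}$$

*Upper bound.* Let $c>1$, and fix $\sigma>0$ with $1+\sigma^2<\min(c,3/2)$. All error terms below are uniform over (4). We have $J\le B\le(2c+o(1))q\ell$.

Apply Lemma 4 with $1-\eta=1/(1+\sigma^2)$, so that $pw^{1-\eta}=o(q)$. Taking $\delta=1/4$ shows that $K=O(q\ell)$. Taking $\delta$ arbitrarily small then gives
$$J\ge\sigma^2y(1)-o(q\ell).\tag{24}$$
Put $x=1+\sigma$ and $u_0=x^2/4$. Lemma 3 with arbitrarily small $\varepsilon$ gives
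$$J\ge\tfrac12v(u_0)-(2-x)U+y(1)-2y(u_0)-o(q\ell).\tag{25}$$

Let $\lambda=\frac12+\frac1{2\sigma}$, which exceeds one. Multiply the inequality $B\ge D-2U+y(1)+J$ by $\lambda$. Bound $\lambda J$ using (24) with weight $1/(2\sigma)$ and (25) with weight $1/2$. This yields
$$\lambda B\ge\lambda(D-2U)+\tfrac14v(u_0)-\Big(1-\frac x2\Big)U+\frac{x^2}{2\sigma}y(1)-y(u_0)-o(q\ell).$$

Define $\omega(u)=1/(2\sigma)-x^{-2}\mathbf 1\{u\le u_0\}$. Then $\omega\ge1/(4\sigma)$ and $\int_0^1\omega=\lambda-3/4$. Lemma 2 with $\theta=1/x$, applied on $[0,u_0]$ and on $[u_0,1]$, gives
$$\frac{x^2}{2\sigma}y(1)-y(u_0)\ge2xU\int_0^1\omega-\int_0^1\omega v.$$
After substitution, the coefficient of $U$ is exactly $-1$. Using $R=D-U$ and $D\ge v(0)$, we obtain
$$\lambda B\ge R+(\lambda-1)\Delta-\int_0^1\omega(u)\{v(u)-v(u_0)\}\,du-o(q\ell),\tag{26}$$
where $\Delta=v(0)-v(u_0)\ge0$.

It remains to show that the integral is at most $(\lambda-1)\Delta$. Put $b=-v'(u_0)$. Monotonicity and concavity give
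$$b\ge\Delta/u_0,\qquad v(u)-v(u_0)\le\min\{\Delta,\ b(u_0-u)\}.$$
If $b=0$, the claim is immediate. Otherwise the integral is at most
$$\Big(\frac{u_0}{2\sigma}-\frac14\Big)\Delta-\frac{\Delta^2}{8\sigma b}-\frac{b(1-u_0)^2}{4\sigma}\ \le\ \Big(\frac{u_0}{2\sigma}-\frac14-\frac{1-u_0}{2\sqrt2\,\sigma}\Big)\Delta,$$
by the arithmetic–geometric mean inequality. The right side is at most $(\lambda-1)\Delta$ provided that
$$\sigma/2\le(1+2^{-1/2})(1-u_0).$$
For $\sigma\le2^{-1/2}$, the left side is below $0.36$ and the right side is above $0.46$.

Thus (26) gives $R\le\lambda B+o(q\ell)$. Let $\sigma^2\uparrow\min(c,3/2)-1$. ∎

**Proof of Theorem 3.** Take $u=\alpha/(1+\alpha)$ and $\theta=\frac12\sqrt{\alpha(1+\alpha)}$. By Lemma 2 and the monotonicity of $v$,
$$y(1)-y(u)\ge(1-u)\{2\theta U-\theta^2v(u)\}.$$
Substitute this in (10). The terms in $v(u)$ cancel, and we obtain
$$\chi(\alpha)\,U\le K+\mathcal E,\qquad\chi(\alpha)=2\sqrt{\alpha+\alpha^2}-2\alpha>0.\tag{27}$$
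On the other hand, (8) gives
$$\alpha R\le B+(2\alpha-1)U-K.\tag{28}$$
The number $\alpha_*$ is the larger root of $12\alpha^2-12\alpha+1$. It follows that $\chi(\alpha)\ge2\alpha-1$ for $\alpha\le\alpha_*$, with strict inequality for $\alpha<\alpha_*$.

*(i)* Choose $\varepsilon>0$ with $(1+\varepsilon)(2\alpha-1)\le\chi(\alpha)$. Since $J\le K$ and $U\ge0$, (27) gives $(2\alpha-1)U\le K+C_\alpha pw$. By (28), $\alpha R\le B+C_\alpha pw$. Lemma 1 with $(s,t)=(0,\alpha)$ completes the proof.

*(ii)* Here (27) and (28) give $\alpha R\le B+2\log2$. Put $m=\max(|b|_0,1)$. The interval $m/(2p)\le\tau\le m/p$ has hyperprior mass at least $1/(Cm)$. Restrict the integral defining $\Lambda(0,\alpha)$ to this interval and apply Lemma 1 with $w=\tau$. We get
$$B\le\alpha\|Xb-f\|^2+2|b|_0\log(p/m)+C\{\Omega(b)+1\}.\qquad∎$$

**Proof of Theorem 4.** *(i)* For $\alpha\le\alpha_*$, (27) and (28) give $\alpha R\le B+\mathcal E$. Since $J\le B$, this is at most $(1+\varepsilon)B+C_\varepsilon pw$ for every $\varepsilon>0$. Lemma 1 and (5) give the upper bound. The matching lower bound is (23), which was obtained at $X=I_p$.

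*(ii)* If $c>1.2$, then (23) suffices, since $1/\alpha_*<1.2$. Suppose $c\le1.2$, and put
$$x=\frac4{4\alpha_*-1}=1.519\ldots,\qquad c_0(\alpha)=2-2\alpha x+\tfrac12\alpha(1+\alpha)x^2.$$
For $\alpha\in[\alpha_*,1]$ we have $\alpha x>1$ and $\frac12\alpha(1-\alpha)x^2<0.1$. On this interval $c_0$ is increasing, and $c_0(\alpha_*)>1.24$. Hence every $c_1>c_0(\alpha)$ exceeds $c$ and satisfies (15). Letting $c_1\downarrow c_0(\alpha)$ in Lemma 6 gives
$$\liminf\frac{\mathcal R_\alpha}{2q\ell}\ge c\,\Gamma(\alpha),\qquad\Gamma(\alpha)=\frac{x^2-x/\alpha}{\frac12\alpha(3+\alpha)x^2-4\alpha x+2}.$$

The identities $(4\alpha_*-1)x=4$ and $\alpha_*(1+\alpha_*)x^2=4$ give $\Gamma(\alpha_*)=1/\alpha_*$. The numerator of $\Gamma$ is positive and increasing. Its denominator is positive and has derivative $x\{(3+2\alpha)x/2-4\}<0$ on $[\alpha_*,1]$. Therefore $\Gamma(\alpha)>1/\alpha_*$ for $\alpha>\alpha_*$.

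Finally, if the inequality of Theorem 3(i) held for such an $\alpha$, then the choice $w=q/p$ would give $\limsup\mathcal R_\alpha/(2q\ell)\le1/\alpha<1/\alpha_*$. This contradicts (ii). The statement about the smallest constant follows from (i) and (ii). ∎

## References

Audibert, J.-Y. (2007). "Progressive Mixture Rules Are Deviation Suboptimal." *Advances in Neural Information Processing Systems*, 20.

Bhattacharya, A., Pati, D., and Yang, Y. (2019). "Bayesian Fractional Posteriors." *The Annals of Statistics*, 47: 39–66.

Birgé, L. and Massart, P. (2007). "Minimal Penalties for Gaussian Model Selection." *Probability Theory and Related Fields*, 138: 33–73.

Carvalho, C., Polson, N., and Scott, J. (2010). "The Horseshoe Estimator for Sparse Signals." *Biometrika*, 97: 465–480.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. W. (2015). "Bayesian Linear Regression with Sparse Priors." *The Annals of Statistics*, 43: 1986–2018.

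Dalalyan, A. and Tsybakov, A. B. (2008). "Aggregation by Exponential Weighting, Sharp PAC-Bayesian Bounds and Sparsity." *Machine Learning*, 72: 39–61.

Derrida, B. (1981). "Random-Energy Model: An Exactly Solvable Model of Disordered Systems." *Physical Review B*, 24: 2613–2626.

Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. (1992). "Maximum Entropy and the Nearly Black Object." *Journal of the Royal Statistical Society, Series B*, 54: 41–81.

Gao, C., van der Vaart, A. W., and Zhou, H. H. (2020). "A General Framework for Bayes Structured Linear Models." *The Annals of Statistics*, 48: 2848–2878.

Ghosh, P. and Chakrabarti, A. (2017). "Asymptotic Optimality of One-Group Shrinkage Priors in Sparse High-dimensional Problems." *Bayesian Analysis*, 12: 1133–1161.

Han, D. (2026). "Higher Order Risk Comparisons of Oracle Calibrated Global Local Priors." arXiv:2610.24352.

Leung, G. and Barron, A. R. (2006). "Information Theory and Mixing Least-Squares Regressions." *IEEE Transactions on Information Theory*, 52: 3396–3410.

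Paul, S. and Chakrabarti, A. (2022). "Posterior Contraction Rate and Asymptotic Bayes Optimality for One Group Global-Local Shrinkage Priors in Sparse Normal Means Problem." arXiv:2211.02472.

Rigollet, P. and Tsybakov, A. B. (2011). "Exponential Screening and Optimal Rates of Sparse Estimation." *The Annals of Statistics*, 39: 731–771.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Russo, D. and Zou, J. (2016). "Controlling Bias in Adaptive Data Analysis Using Information Theory." *Proceedings of AISTATS*.

Song, Q. (2020). "Bayesian Shrinkage towards Sharp Minimaxity." *Electronic Journal of Statistics*, 14: 2714–2741.

Song, Q. and Liang, F. (2023). "Nearly Optimal Bayesian Shrinkage for High-Dimensional Regression." *Science China Mathematics*, 66: 409–442.

van der Pas, S. L., Kleijn, B. J. K., and van der Vaart, A. W. (2014). "The Horseshoe Estimator: Posterior Concentration around Nearly Black Vectors." *Electronic Journal of Statistics*, 8: 2585–2618.

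van der Pas, S. L., Szabó, B., and van der Vaart, A. W. (2017). "Adaptive Posterior Contraction Rates for the Horseshoe." *Electronic Journal of Statistics*, 11: 3196–3225.

Verdú, S. (2010). "Mismatched Estimation and Relative Entropy." *IEEE Transactions on Information Theory*, 56: 3712–3720.

Zhang, T. (2006). "From ε-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation." *The Annals of Statistics*, 34: 2180–2210.
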